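# Monotone Learning on Every Group at Once via Virtual Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is monotone if more data never increases its expected loss. Such rules are known for a single population, but a rule that improves overall can still get worse on a subgroup. We ask what it costs to be exactly monotone on each of $K$ overlapping groups at once. Known constructions achieve this only by treating every intersection pattern separately, at a sample cost exponential in $K$.

We give an algorithm, Group-mOnotone Learning via Drift (`GOLD`), that makes arbitrary learners monotone on all groups at an additive cost of $\tilde O(\sqrt{K/n}+K^2/n)$. It uses virtual queues to limit forgetting relative to its own previous model, and a symmetrized test to remove the remaining expected forgetting. We also prove an $\Omega(\sqrt{K/n})$ lower bound. For classes of VC dimension $d$ and $n\ge\max\{d,K^3\}$, the minimax rate of group-monotone learning is therefore $\tilde\Theta(\sqrt{(d+K)/n})$. Without monotonicity, the dependence on $K$ is logarithmic.

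## 1 Introduction

Devroye, Györfi and Lugosi (1996) asked whether a consistent classification rule can have an expected error that never increases with the sample size. Viering, Mey and Loog (2019) posed the existence of monotone learners as a general open problem. Pestov (2022) and Bousquet et al. (2022) gave positive answers for the overall classification error.

A model usually serves many overlapping groups, and an update that helps the population may hurt some of them. Multi-group learning bounds the error on each group at a given sample size. It does not prevent that error from rising when more data arrives. This leaves the following question:

> Can a learner be exactly monotone on each of $K$ overlapping groups without using exponentially many examples? If so, what is the optimal dependence on $K$?

This is the multi-group form of the monotone learning problem. We do not know of an earlier explicit statement of it, and neither line of work answers it.

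Our starting point is the treatment of continual learning by Shah et al. (2026). They express forgetting as constraints relative to the learner's own previous model, attach a virtual queue to each constraint, and control the queues by Lyapunov drift. We apply this idea to population losses, with queues on an exponentially large family of sets derived from the groups.

**Contributions:**

- **Exact monotonicity at polynomial cost.** For every bounded loss with finitely many predictions, `GOLD` is monotone on all groups. On each group it competes with an arbitrary base learner (Theorem 3).
- **The optimal dependence on $K$.** A term of order $\sqrt{K/n}$ is unavoidable (Theorem 4). This determines the minimax rate up to logarithms for $n\ge K^3$ (Corollary 2).
- **Growing families of groups.** A consistent rule can protect infinitely many groups if they are admitted gradually (Corollary 1). In general, it cannot protect them all from the start (Corollary 3).

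**Novelty:** Queue stability bounds a constraint violation but does not make it zero. Here the difference changes the rate: approximate monotonicity costs a logarithm of $K$, while exact monotonicity costs $K$ itself. Our main new tool is a test that decides where to apply an update. Its expected effect is nonnegative on every group, under every distribution.

**Technical challenges:** Bousquet et al. compare a classifier with its negation to obtain an exact inequality. Doing this on one group destroys the inequality on groups that overlap it. We therefore randomize over all $2^K$ combinations of negations with Gibbs weights. The response of this distribution to one example is almost a covariance matrix, but it need not be positive semidefinite. Random example weights with vanishing odd moments make the defect exponentially small, and a rarely used memorization rule pays for the rest. The test controls only the total benefit that it discards. The queues turn this into a bound for each group.

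## 2 Related Works

**Monotone Learning:** Mhammedi (2021) obtains monotonicity with high probability, and in expectation up to an additive error. Pestov (2022) constructs an exactly monotone consistent rule. The closest work is Bousquet et al. (2022), who make any multiclass learner monotone at cost $O(\sqrt{\log n/n})$. We borrow their use of symmetry, geometrically growing batches and a shrinking amount of prediction noise. For $K=1$, their bound is better than ours by a logarithm.

**Multi-Group Learning:** Rothblum and Yona (2021) formulate agnostic learning on overlapping groups. Blum and Lykouris (2020) and Tosh and Hsu (2022) use sleeping experts to obtain guarantees logarithmic in $K$. Bergam et al. (2026) and Sun et al. (2026) study refined rates. Globus-Harris, Kearns and Roth (2022) keep the errors of previously identified groups monotone up to a tolerance, with high probability. We allow no tolerance.

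**Virtual Queues and Other Tools:** Drift analysis of virtual queues is developed by Neely (2010). Sinha and Vaze (2024) use exponential Lyapunov functions in online learning. Our queue-weighted prediction is a form of the sleeping-experts rule (Blum and Mansour, 2007), so Lemma 1 is essentially known. The proof of Theorem 1 uses one-example interpolation as in the theory of diluted spin systems (Franz and Leone, 2003). It also uses superkernels (Devroye, 1992) and memorization (Ben-David, Srebro and Urner, 2011).

Section 3 states the problem and Section 4 gives the algorithm. Sections 5 and 6 contain the upper and lower bounds. The main proofs are in the appendices.

## 3 Group-Monotone Learning: Problem Formulation

Examples $Z=(X,Y)$ are drawn independently from an unknown distribution $D$ on $\mathcal X\times\mathcal Y$. Predictions lie in a finite set $\hat{\mathcal Y}$ of size $a\ge2$, and the loss is any function $\ell:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$. A model $f$ assigns to each $x$ a distribution over predictions, and
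$$\ell(f,(x,y)):=\sum_{\hat y}f(\hat y\mid x)\,\ell(\hat y,y).$$

We write $D[\varphi]=\int\varphi\,dD$ for population averages. The symbol $\mathbb E$ averages over training data and the learner's randomness. All objects are assumed measurable. The letter $C$ denotes a universal constant that may change between occurrences, and $\tilde O$ hides powers of $\log(an)$.

**Problem Setting:** We are given groups $G_1,\dots,G_K\subseteq\mathcal X$, one of which may be $\mathcal X$ itself. For $B\subseteq\mathcal X$, let
$$\Phi_B(f):=D[\mathbf 1_B\,\ell(f,\cdot)],\qquad \Phi_k:=\Phi_{G_k}.$$
Let $\mathsf M_n$ be the model returned by a learner $\mathsf M$ after $n$ examples.

**Definition 1.** The learner $\mathsf M$ is *group-monotone* if, for all $D$, $k$ and $n$,
$$\mathbb E\,\Phi_k(\mathsf M_{n+1})\le\mathbb E\,\Phi_k(\mathsf M_n).$$

Dividing by the mass of $G_k$ gives the same condition for the conditional loss on that group.

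A *cell* is a nonempty set consisting of all points with a given membership pattern in the groups. Let $N\le2^K$ be the number of cells. The direct solution runs a monotone learner separately in every cell. For VC dimension $d$, the transformation of Bousquet et al. then gives excess risk $O(\sqrt{N(d+\log n)/n})$. This can be vacuous until $n$ is exponential in $K$. A better learner must share information between cells without harming any group.

## 4 Proposed Algorithm

`GOLD` runs in stages. Stage $j\ge1$ uses the batch size $m=2^j$, the number of rounds $R=j+\lceil\log_2a\rceil$, and an integer control parameter $V\ge1$. Its inputs are:

- the previous model $f$, which gives every prediction probability at least $2/(am)$;
- one candidate model $h_k$ for each group.

For $T\subseteq[K]$, define the sign function
$$\chi_T(x):=\prod_{k\in T}\bigl(1-2\cdot\mathbf 1_{G_k}(x)\bigr).$$
It is constant on each cell.

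**Virtual queues.** Let $\mathcal B$ be the family of all sets
$$\mathcal X\setminus\Bigl(G_k\cup\bigcap_{r=1}^R\{\chi_{T_r}=1\}\Bigr),\qquad k\in[K],\quad T_1,\dots,T_R\subseteq[K].$$
These are the regions outside a group on which the later tests may reject an update. Note that $\emptyset\in\mathcal B$.

A constraint $i\in I$ consists of a set $B_i$ and a reference model $e_i$. We use the constraints $(G_k,h_k)$ for $k\in[K]$ and $(B,f)$ for $B\in\mathcal B$. The first kind asks for progress, and the second limits forgetting. In total, $|I|\le2K\cdot2^{KR}$.

Start with $Q_i[0]=0$. For $t=1,\dots,m$, put $w_i=\exp(Q_i[t-1]/V)$ and
$$u_t(\cdot\mid x):=\frac{\sum_iw_i\mathbf 1_{B_i}(x)\,e_i(\cdot\mid x)}{\sum_iw_i\mathbf 1_{B_i}(x)},\tag{1}$$
using $f(\cdot\mid x)$ if the denominator vanishes. Draw a fresh example $Z_t$ and update
$$\Delta_i[t]:=\mathbf 1_{B_i}(X_t)\bigl(\ell(u_t,Z_t)-\ell(e_i,Z_t)\bigr),\qquad Q_i[t]:=\max\{Q_i[t-1]+\Delta_i[t],0\}.\tag{2}$$
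The choice (1) cancels the linear term in the drift bound for $\mathcal L[t]:=\sum_i\exp(Q_i[t]/V)$.

**Lemma 1.** Let $\bar u=\frac1m\sum_tu_t$ and $v=\max_{i\in I}\{\Phi_{B_i}(\bar u)-\Phi_{B_i}(e_i)\}$. Then $v\ge0$ and
$$\mathbb E\,v\le\frac2V+\frac{6VKR}{m}.$$

*Proof:* See Appendix A.1.

**Example weights.** Fix an even real Schwartz function $\kappa$ satisfying $\int\kappa(u)\cos(\omega u)\,du=1$ for $|\omega|\le1$. The inverse Fourier transform of an even smooth bump equal to one on $[-1,1]$ has this property.

Let $c_0=\int|\kappa'|$, and let $U$ have density $(|\kappa'|-\kappa')/c_0$. This is a probability density with a finite second moment. Define
$$\tau:=\tfrac12\sin(U/V),\qquad\theta:=\frac1{2c_0V}.$$

**Lemma 2.** We have $\mathbb E\tau=\theta$ and $\mathbb E\tau^2\le C/V^2$. For every $b\in[-1,1]$,
$$\left|\mathbb E\frac{\tau}{1-\tau^2b^2}-\theta\right|\le2^{-V}.$$

*Proof:* See Appendix A.2.

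**The sign test.** The procedure $\texttt{SIGN}(\gamma)$ takes a gain function $\gamma:\mathcal X\times\mathcal Y\to[-1,1]$ and $m$ fresh examples. It returns a function $\sigma:\mathcal X\to\{\pm1\}$.

1. For each $i$, independently draw $\xi_i\in\{\pm1\}$ with mean $\gamma(Z_i)$ and a copy $U_i$ of $U$. Put $\tau_i=\frac12\xi_i\sin(U_i/V)$.
2. Let $W_T=\prod_{i=1}^m(1+\tau_i\chi_T(X_i))$ and $\mu(T)=W_T/\sum_{T'}W_{T'}$.
3. With probability $1-1/m$, draw $T\sim\mu$ and return $\chi_T$. This is the *Gibbs branch*.
4. Otherwise, return the function equal to $\xi_1$ on the cell of $X_1$ and to one independent fair sign elsewhere. This is the *memorization branch*.

The algorithm writes the previous model as a mixture with a small weight on the new model. Each test then either doubles or removes that weight at each point.

**Algorithm 1: one stage of `GOLD`**

1. Run (1)–(2), and set $h=(1-\frac1m)\bar u+\frac1m\,\mathrm{Uniform}(\hat{\mathcal Y})$.
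2. Set $p=2^{-R}$, $g=(f-ph)/(1-p)$ and $S_0=\mathcal X$.
3. For $r=1,\dots,R$, set
$$\gamma_r=\mathbf 1_{S_{r-1}}\bigl(\ell(g,\cdot)-\ell(h,\cdot)\bigr),\qquad\sigma_r=\texttt{SIGN}(\gamma_r),\qquad S_r=S_{r-1}\cap\{\sigma_r=1\}.$$
4. Return the model $f^+$ that equals $h$ on $S_R$ and $g$ elsewhere.

Since $p\le1/(am)$, both $g$ and $h$ are valid models that give every prediction probability at least $1/(am)$. Thus $f^+$ is a valid input to the next stage.

The full learner starts from the uniform model. Given base learners $\mathsf A^1,\dots,\mathsf A^K$, it obtains $h_k$ by running $\mathsf A^k$ on all examples from earlier stages. It uses
$$V=\Bigl\lceil\max\bigl\{\sqrt{m/K},\ \log_2(c_0m^2N)\bigr\}\Bigr\rceil,\tag{3}$$
and it always outputs the model from the last completed stage.

## 5 Performance Analysis of the `GOLD` Algorithm

We first state the guarantees of the test.

**Theorem 1.** Suppose $2^V\ge c_0m^2N$. For every $D$ and $\gamma$, the output $\sigma$ of $\texttt{SIGN}(\gamma)$ satisfies
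$$\mathbb E\,D[\mathbf 1_{G_k}\sigma\gamma]\ge0\quad\text{for all }k,\tag{4}$$
$$\mathbb E\,D[\mathbf 1_{\{\sigma=-1\}}\gamma]\le C\Bigl(\frac1V+\frac{VK}m\Bigr).\tag{5}$$

Inequality (4) has no error term, even for groups that are unlikely to appear in the sample. Inequality (5) says that the rejected region carries little total gain. That total could still hide a large gain inside a group and a large loss outside it. The queues indexed by $\mathcal B$ exclude this cancellation.

**Theorem 2.** Fix the inputs of a stage and suppose $2^V\ge c_0m^2N$. For every $D$ and $k$,
$$\mathbb E\,\Phi_k(f^+)\le\Phi_k(f),\qquad \mathbb E\,\Phi_k(f^+)\le\Phi_k(h_k)+CR\Bigl(\frac1V+\frac{VK}m\Bigr).$$

The $O(1/V)$ and $O(V)$ terms familiar from drift-plus-penalty both appear in the comparison with the candidate. Neither appears in the comparison with the previous model. Choosing $V$ by (3) gives the main result.

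**Theorem 3.** For arbitrary groups and base learners, `GOLD` is group-monotone. Moreover, let $\Lambda=\log_2(2an)$. For every $n\ge1$ there is an integer $n'\in[n/16,n]$ such that, for all $D$ and $k$,
$$\mathbb E\,\Phi_k(\texttt{GOLD}_n)\le\mathbb E\,\Phi_k(\mathsf A^k_{n'})+C\left(\sqrt{\frac{K\Lambda^3}{n}}+\frac{K\Lambda^2\log(2nN)}n\right).$$

The number of cells now enters only through its logarithm. Up to factors of $\Lambda$, the first term dominates once $n\ge K\log_2^2N$, and hence whenever $n\ge K^3$. If $N$ is polynomial in $K$, it dominates for all $n\ge K$. This covers halfspaces and boxes in fixed dimension.

Theorem 2 holds conditionally on everything before the stage. New groups can therefore be admitted between stages.

**Corollary 1.** Let $G_1=\mathcal X,G_2,\dots$ be any sequence of groups. Suppose some learner's expected loss converges to the Bayes loss for every $D$. Then there is a learner with the same property whose expected loss on each $G_k$ is nonincreasing from sample size $Ck^3\log(ak)$ onward.

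## 6 Lower Bounds for Group-Monotone Learning

This section concerns labels $\pm1$ and the zero-one loss. For a marginal $P$ on $\mathcal X$, let $D_b$ be the distribution with that marginal and constant conditional label mean $b$.

**Theorem 4.** Let $G_1,\dots,G_q$ be disjoint, with $P(G_k)=1/q$. Suppose $\mathsf M$ is monotone on these groups for all sample sizes $n\ge1$. There is a sign $s$, depending only on $\mathsf M$ and $P$, with the following property. For every $n\ge1$ and $\delta=\frac18\min\{1,\sqrt{q/n}\}$, under $D_{s\delta}$,
$$\mathbb E\,\Phi_{\mathcal X}(\mathsf M_n)-\Phi_{\mathcal X}(s)\ge\frac1{32}\min\Bigl\{1,\sqrt{\frac qn}\Bigr\}.$$
Here $s$ also denotes the constant classifier.

The reason is that a monotone learner cannot change its average prediction on a group whose labels are pure noise. It must therefore detect the signal separately in each group, even when all groups have the same signal.

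For a class $\mathcal H$, define the excess risk of a learner as
$$\sup_D\max_k\Bigl\{\mathbb E\,\Phi_k(\mathsf M_n)-\inf_{h\in\mathcal H}\Phi_k(h)\Bigr\}.$$
Minimize this over group-monotone learners. Let $\mathcal E(n,d,K)$ be the largest resulting value over all domains, all families of $K$ groups and all classes of VC dimension at most $d$.

**Corollary 2.** For $K\ge2$, $d\ge1$ and $n\ge\max\{d,K^3\}$,
$$\frac1C\sqrt{\frac{d+K}n}\ \le\ \mathcal E(n,d,K)\ \le\ \tilde O\left(\sqrt{\frac{d+K}n}\right).$$

*Proof:* We use two classical facts.

- For a class of sets with VC dimension at most $d$, the expected uniform deviation of empirical probabilities is at most $C\sqrt{d/n}$ (Devroye and Lugosi, 2001).
- For $n\ge d$, the agnostic minimax expected excess risk at VC dimension $d$ is at least $\sqrt{d/n}/C$ (Devroye et al., 1996, Chapter 14).

The error sets of $\mathcal H$, restricted to $G_k$, have VC dimension at most $d$. The upper bound follows from the first fact and Theorem 3, with $\mathsf A^k$ minimizing empirical error on $G_k$.

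For the lower bound, apply Theorem 4 with $q=K-1$, $G_K=\mathcal X$ and the class of two constant classifiers. Take the larger of this bound and the second fact. ∎

**Corollary 3.** No universally consistent classifier on $[0,1)$ is monotone on every dyadic interval.

*Proof:* Let $P$ be uniform. For each $n$, apply Theorem 4 to a partition into $q\ge n$ dyadic intervals of equal length. The distribution $D_{s/8}$ does not depend on $n$, and the excess risk under it is always at least $1/32$. ∎

Updating in batches is also necessary for a conditional guarantee like Theorem 2. Call a learner *stepwise monotone* if, from every internal state and under every $D$, processing one example increases no $\Phi_k$ in expectation.

**Proposition 1.** For every $K\ge2$, there are $K$ groups on which every stepwise monotone learner has the following property. For some distribution with constant labels, its expected error is at least $1/4$ for all $n\le2^K/(4K+4)$.

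**Complexity and Limitations:** `GOLD` keeps up to $2K\cdot2^{KR}$ queues and sums over $2^K$ sign functions, so it is not computationally efficient. Our accuracy bounds are weighted by group mass. A bound on a group's conditional excess loss is obtained by dividing by that mass. The upper and lower bounds differ by logarithmic factors. We also do not know whether the term $K\log N/n$ is necessary when $K<n<K\log_2^2N$.

## 7 Conclusions and Future Work

Exact monotonicity on $K$ overlapping groups is possible with polynomially many examples. For accuracy $\varepsilon\le1/(CK)$, the optimal sample complexity is $(d+K)/\varepsilon^2$ up to logarithms. The construction uses queues relative to the previous model to produce a nearly safe update, and a symmetrized test to make that update exactly safe in expectation. The remaining questions are whether polynomial running time is possible, whether the additive cost can scale with group mass, and what the rate is at smaller sample sizes.

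## A Theoretical Appendix

### A.1 Proof of Lemma 1

The constraint $(\emptyset,f)$ shows that $v\ge0$.

The loss is linear in the model, so (1) gives $\sum_iw_i\Delta_i[t]=0$ for every value of $Z_t$. Use $e^{\max\{z,0\}}\le1+e^z$, together with $e^z\le1+z+z^2$ for $|z|\le1$. This yields
$$\mathcal L[t]\le|I|+\sum_iw_i\Bigl(1+\frac{\Delta_i[t]}V+\frac1{V^2}\Bigr)=|I|+(1+V^{-2})\mathcal L[t-1].$$
Since $\mathcal L[0]=|I|$, we have $\mathcal L[m]\le(m+1)|I|e^{m/V^2}$. Hence, for every $i$,
$$\sum_t\Delta_i[t]\le Q_i[m]\le V\ln\bigl((m+1)|I|\bigr)+\frac mV.$$

The conditional mean of $\Delta_i[t]$ given the past is $\Phi_{B_i}(u_t)-\Phi_{B_i}(e_i)$. Therefore
$$M_i:=m\bigl(\Phi_{B_i}(\bar u)-\Phi_{B_i}(e_i)\bigr)-\sum_t\Delta_i[t]$$
is a sum of martingale differences, each conditionally supported on an interval of length two. Hoeffding's lemma gives $\mathbb Ee^{M_i/V}\le e^{m/(2V^2)}$. By Jensen's inequality,
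$$\mathbb E\max_iM_i\le V\ln|I|+\frac m{2V}.$$

Finally, $\ln|I|\le2KR$ and $\ln(m+1)\le R$. Add the two bounds and divide by $m$. ∎

### A.2 Proof of Lemma 2

The function $|\kappa'|$ is even. For $|\omega|\le1$, integration by parts gives
$$\mathbb E\sin(\omega U)=-\frac1{c_0}\int\kappa'(u)\sin(\omega u)\,du=\frac\omega{c_0}.$$
Thus $\mathbb EF(U)=F'(0)/c_0$ for every finite linear combination $F$ of these sines.

For odd $l\le V$, the function $\sin^l(u/V)$ is such a combination. Its derivative at zero is $1/V$ if $l=1$ and zero otherwise. Hence $\mathbb E\tau=\theta$, and $\mathbb E\tau^l=0$ for odd $l$ with $3\le l\le V$.

Since $|\tau|\le1/2$, we can expand
$$\frac\tau{1-\tau^2b^2}=\sum_{l\text{ odd}}\tau^lb^{l-1}.$$
The terms with $l>V$ contribute at most $\sum_{l>V}2^{-l}=2^{-V}$ in absolute value. Also, $\mathbb E\tau^2\le\mathbb EU^2/(4V^2)$. ∎

## B Proof of Theorem 1

### B.1 Proof of (4)

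Fix $k$. For a cell $c$, let $\pi(c)=D[\mathbf 1_c]$ and $\nu(c)=D[\mathbf 1_c\gamma]$. Put $\eta=\sum_{c\subseteq G_k}|\nu(c)|$. The output $\sigma$ is constant on cells, so we must prove
$$\mathbb E\sum_{c\subseteq G_k}\nu(c)\sigma(c)\ge0.$$

**Step 1: interpolation.** The distribution $\mu$ depends on example $i$ only through its cell and $\tau_i$. For $t\in[0,1]$, define $\nu_t(c)=t\nu(c)$ inside $G_k$ and $\nu_t(c)=\nu(c)$ outside it.

Let $P_t$ be the law of $(c,\xi\tau)$, where $\tau$ is independent of $(c,\xi)$ and
$$\Pr(c,\ \xi=\pm1)=\frac{\pi(c)\pm\nu_t(c)}2.$$
The algorithm's examples have law $P_1$. Define
$$\bar\chi(c)=\sum_T\mu(T)\chi_T(c),\qquad\varphi(t)=\mathbb E_{P_t^{\otimes m}}\sum_{c\subseteq G_k}\nu(c)\bar\chi(c).$$
The expected gain on $G_k$ in the Gibbs branch is $\varphi(1)$.

**Step 2: symmetry.** Under $P_0^{\otimes m}$, negating $\tau_i$ for every example in $G_k$ preserves the law of the data. This operation replaces $W_T$ by $W_{T\triangle\{k\}}$. It therefore negates $\bar\chi(c)$ for each $c\subseteq G_k$. Hence $\varphi(0)=0$.

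**Step 3: the derivative.** The measure $P_t$ is affine in $t$. For bounded $F$,
$$\int F\,d(P_1-P_0)=\sum_{c'\subseteq G_k}\nu(c')\,\mathbb E_\tau\frac{F(c',\tau)-F(c',-\tau)}2.\tag{6}$$

Fix $m-1$ examples. In this step and the next, $\mu$ and $\bar\chi$ refer to these examples only. Let
$$\Sigma(c,c')=\operatorname{Cov}_{T\sim\mu}\bigl(\chi_T(c),\chi_T(c')\bigr).$$
Adding the example $(c',\tau)$ changes $\bar\chi(c)$ to
$$\frac{\bar\chi(c)+\tau\sum_T\mu(T)\chi_T(c)\chi_T(c')}{1+\tau\bar\chi(c')}=\bar\chi(c)+\frac{\tau\,\Sigma(c,c')}{1+\tau\bar\chi(c')}.$$
The odd part of this expression in $\tau$ is $\Sigma(c,c')\,\tau/(1-\tau^2\bar\chi(c')^2)$. By Lemma 2, its mean is $\Sigma(c,c')(\theta+\epsilon(c'))$, where $|\epsilon(c')|\le2^{-V}$ and $\epsilon(c')$ does not depend on $c$.

The Gibbs weights are symmetric in the examples. The product rule and (6) therefore give
$$\varphi'(t)=m\,\mathbb E_{P_t^{\otimes(m-1)}}\sum_{c,c'\subseteq G_k}\nu(c)\nu(c')\,\Sigma(c,c')\bigl(\theta+\epsilon(c')\bigr).\tag{7}$$

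**Step 4: completing the square.** Put
$$\alpha(T)=\sum_{c\subseteq G_k}\nu(c)\chi_T(c),\qquad\beta(T)=\sum_{c\subseteq G_k}\nu(c)\epsilon(c)\chi_T(c).$$
Then $|\beta|\le2^{-V}\eta$, and the double sum in (7) equals
$$\theta\operatorname{Var}_\mu(\alpha)+\operatorname{Cov}_\mu(\alpha,\beta)=\theta\operatorname{Var}_\mu\Bigl(\alpha+\frac\beta{2\theta}\Bigr)-\frac{\operatorname{Var}_\mu(\beta)}{4\theta}\ge-\frac{4^{-V}\eta^2}{4\theta}.$$
Integrate over $t\in[0,1]$. Using $\theta=1/(2c_0V)$, $V\le2^V$ and $2^V\ge c_0m^2N$, we obtain
$$\varphi(1)\ge-\frac{c_0mV}2\,4^{-V}\eta^2\ge-\frac{\eta^2}{mN}.$$

**Step 5: memorization.** In the memorization branch,
$$\mathbb E\sigma(c)=\mathbb E[\xi_1\mathbf 1_c(X_1)]=\nu(c).$$
The expected gain on $G_k$ in this branch is $\sum_{c\subseteq G_k}\nu(c)^2$. By Cauchy–Schwarz, this is at least $\eta^2/N$. Combining the two branches,
$$\mathbb E\,D[\mathbf 1_{G_k}\sigma\gamma]\ge-\Bigl(1-\frac1m\Bigr)\frac{\eta^2}{mN}+\frac1m\cdot\frac{\eta^2}N\ge0.\qquad∎$$

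### B.2 Proof of (5)

Let $\Gamma_T=D[\chi_T\gamma]$ and $s_T=\sum_i\tau_i\chi_T(X_i)$. Then $\mathbb Es_T=m\theta\Gamma_T$.

The entropy of $\mu$ is at most $K\ln2$, so
$$\sum_T\mu(T)\ln W_T\ge\ln\sum_TW_T-K\ln2\ge\ln W_\emptyset-K\ln2.$$
For $|z|\le1/2$, we have $z-z^2\le\ln(1+z)\le z$. It follows that
$$\sum_T\mu(T)s_T\ge s_\emptyset-\sum_i\tau_i^2-K\ln2.\tag{8}$$

Next, $\mathbb Ee^{\tau_i\chi_T(X_i)}\le1+\theta\Gamma_T+\mathbb E\tau^2$. By independence, $\mathbb E\exp(s_T-m\theta\Gamma_T)\le\exp(m\mathbb E\tau^2)$. Jensen's inequality gives
$$\mathbb E\max_T(s_T-m\theta\Gamma_T)\le K\ln2+m\mathbb E\tau^2.\tag{9}$$

Combining (8), (9) and Lemma 2,
$$\frac12\Bigl(\Gamma_\emptyset-\mathbb E\sum_T\mu(T)\Gamma_T\Bigr)\le\frac{K\ln2}{m\theta}+\frac{\mathbb E\tau^2}\theta\le C\Bigl(\frac{VK}m+\frac1V\Bigr).$$
Since $\mathbf 1_{\{\sigma=-1\}}=(1-\sigma)/2$, this bounds the contribution of the Gibbs branch to (5). The memorization branch contributes at most $1/m$. ∎

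## C Proof of Theorem 2

**Monotonicity.** For $0\le r\le R$, define the model
$$f_r=g+2^{r-R}\,\mathbf 1_{S_r}(h-g).$$
Then $f_0=f$ and $f_R=f^+$. Since $2\cdot\mathbf 1_{S_r}-\mathbf 1_{S_{r-1}}=\sigma_r\mathbf 1_{S_{r-1}}$,
$$\Phi_k(f_r)-\Phi_k(f_{r-1})=-2^{r-1-R}\,D[\mathbf 1_{G_k}\sigma_r\gamma_r].$$
The function $\gamma_r$ is determined before round $r$, which uses fresh examples. By (4), the right-hand side has nonpositive conditional expectation. Summing over $r$ proves the first claim.

**Accuracy.** Let $\psi(B)=\Phi_B(g)-\Phi_B(h)$. This set function is additive, so
$$\Phi_k(f^+)-\Phi_k(h)=\psi(G_k\setminus S_R)=\psi(\mathcal X\setminus S_R)-\psi\bigl(\mathcal X\setminus(G_k\cup S_R)\bigr).\tag{10}$$

The sets $S_{r-1}\cap\{\sigma_r=-1\}$ partition $\mathcal X\setminus S_R$. Applying (5) conditionally in each round,
$$\mathbb E\,\psi(\mathcal X\setminus S_R)=\sum_{r=1}^R\mathbb E\,D[\mathbf 1_{\{\sigma_r=-1\}}\gamma_r]\le CR\Bigl(\frac1V+\frac{VK}m\Bigr).$$

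With probability at least $1-R/m$, every round uses the Gibbs branch. In that case $B=\mathcal X\setminus(G_k\cup S_R)$ belongs to $\mathcal B$. We have $f-h=(1-p)(g-h)$, and the losses of $h$ and $\bar u$ differ by at most $1/m$. Therefore
$$-\psi(B)=\frac{\Phi_B(h)-\Phi_B(f)}{1-p}\le2\Bigl(v+\frac1m\Bigr).$$
This holds for the random set $B$ because $v$ is a maximum over all constraints. On the complementary event, use $-\psi(B)\le1$.

The constraint $(G_k,h_k)$ gives $\Phi_k(h)\le\Phi_k(h_k)+v+1/m$. Substituting these bounds in (10),
$$\mathbb E\,\Phi_k(f^+)\le\Phi_k(h_k)+3\,\mathbb Ev+\frac{R+3}m+CR\Bigl(\frac1V+\frac{VK}m\Bigr).$$
Lemma 1 completes the proof. ∎

## D Proof of Theorem 3 and Corollary 1

**Theorem 3.** Write $R_j$ for the number of rounds in stage $j$. That stage uses $L_j=(R_j+1)2^j$ examples and ends at the deterministic time $n_j=\sum_{i\le j}L_i$. The output changes only at these times. Applying Theorem 2 conditionally at each stage proves group-monotonicity.

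Since $2L_j\le L_{j+1}\le3L_j$, we have $n_j\le2L_j$ and $n_{j+1}\le4n_j$. Suppose $n_j\le n<n_{j+1}$ with $j\ge2$. The candidates of stage $j$ were trained on $n'=n_{j-1}\ge n/16$ examples. Also,
$$R_j\le\Lambda,\qquad m=2^j\ge\frac{n}{8(R_j+1)}\ge\frac n{16\Lambda}.$$
The choice (3) gives
$$\frac1V+\frac{VK}m\le2\sqrt{\frac Km}+\frac{CK\log(2mN)}m.\tag{11}$$
Substitute these bounds in Theorem 2 and average over the earlier stages. This proves the stated inequality.

If $n<n_2$, then $n\le22\Lambda$. The inequality is then trivial with $n'=n$ and $C$ large enough. ∎

**Corollary 1.** In stage $j$, use the first $K_j=\lceil2^{j/3}\rceil$ groups, and use the consistent learner for every candidate. Since $N\le2^{K_j}$, inequality (11) shows that the additive term in Theorem 2 tends to zero. Applying that theorem to $G_1=\mathcal X$ proves consistency.

The group $G_k$ is protected in every stage $j\ge3\log_2k$. The first such stage starts after at most $Ck^3\log(ak)$ examples. ∎

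## E Proof of Theorem 4

Identify a randomized classifier with its mean prediction in $[-1,1]$. For a distribution $D$ with marginal $P$, define
$$J_{n,k}(D)=q\,\mathbb E\int_{G_k}\mathsf M_n(x)\,dP(x)\in[-1,1].$$
Choose $s\in\{\pm1\}$ so that $s\,\mathbb E\int\mathsf M_1\,dP\le0$ under $D_0$. Equivalently, $s\sum_kJ_{1,k}(D_0)\le0$. This choice does not depend on the groups or on $n$.

Let $D^{k,t}$ have marginal $P$, with conditional label mean $t$ on $G_k$ and $s\delta$ elsewhere. Under this distribution,
$$\mathbb E\,\Phi_k(\mathsf M_n)=\frac{1-tJ_{n,k}(D^{k,t})}{2q}.$$
Monotonicity implies
$$t\bigl(J_{n,k}(D^{k,t})-J_{1,k}(D^{k,t})\bigr)\ge0\qquad\text{for all }t\in[-1,1].$$
The expression in parentheses is a polynomial in $t$. It must therefore vanish at zero:
$$J_{n,k}(D^{k,0})=J_{1,k}(D^{k,0}).\tag{12}$$

The Kullback–Leibler divergence is at most the chi-squared divergence, so $\mathrm{KL}(D_{s\delta}\,\|\,D^{k,0})\le\delta^2/q$. Pinsker's inequality for $n$ examples gives
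$$|J_{n,k}(D_{s\delta})-J_{n,k}(D^{k,0})|\le\delta\sqrt{2n/q}\le\frac{\sqrt2}8.$$
The total variation distance between $D^{k,0}$ and $D_0$ is at most $\delta/2$. Hence
$$|J_{1,k}(D^{k,0})-J_{1,k}(D_0)|\le\delta\le\frac18.$$

Together with (12) and the choice of $s$, these bounds imply
$$\frac sq\sum_kJ_{n,k}(D_{s\delta})\le\frac{1+\sqrt2}8<\frac12.$$
The excess risk under $D_{s\delta}$ is therefore
$$\frac\delta2\Bigl(1-\frac sq\sum_kJ_{n,k}(D_{s\delta})\Bigr)\ge\frac\delta4.\qquad∎$$

## F Proof of Proposition 1

Let $\mathcal X$ consist of the subsets of $[K]$ of size $\lfloor K/2\rfloor$, and let $G_k=\{x:k\in x\}$. Then $q=|\mathcal X|\ge2^K/(K+1)$.

Fix a state of the learner. Let $\rho(x;z)$ be the expected change in its mean prediction at $x$ when it processes $z$. Take $z'=(x',y')$ with $x'\ne x$, and choose $k\in x\setminus x'$.

Consider the distribution with mass $t$ on $(x,y)$ and mass $1-t$ on $z'$. Stepwise monotonicity on $G_k$ gives
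$$y\bigl((1-t)\rho(x;z')+t\rho(x;(x,y))\bigr)\ge0\qquad\text{for }0<t<1.$$
Letting $t\to0$ for both signs $y$ shows that $\rho(x;z')=0$.

Thus only examples at $x$ can change the expected prediction there. Under the uniform marginal, each step changes it by at most $2/q$. Choose the constant label $s$ whose product with the learner's expected average initial prediction is nonpositive. After $n\le q/4$ examples, the expected error is at least $\frac12(1-2n/q)\ge\frac14$. ∎
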